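\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[round]{natbib}

\title{First-Action Menus Are Hard to Approximate\\ in Size and Loss Simultaneously}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A first-action menu is exact if it preserves the optimal return of a planning graph under every linear reward. Yang proved that verifying a menu is coNP-complete and synthesizing one is $\Sigma_2^P$-complete for additive tolerances below one. We extend this hardness to almost the whole range of tolerances and menu sizes. Consider unit-increment graphs of unbounded feature dimension, with horizon $H$ and first actions $A$, on which no menu loses more than $2H$. For every fixed $\delta\in(0,1/2)$, distinguishing loss zero from loss at least $(2-\delta)H$ is coNP-hard. Under quasi-polynomial-time reductions, it is $\Sigma_2^P$-hard to distinguish graphs with an exact menu of size at most $|A|^{\delta}$ from graphs on which every menu of size at most $|A|^{1-\delta}$ loses at least $(2-\delta)H$. The constant $2$ and the exponent $1$ are both optimal. Under polynomial-time reductions, the same size gap holds with loss $H/(\log H)^{\delta}$. Finally, if the feature polytope has $v$ vertices, verification takes $\varphi^v$ time up to polynomial factors, where $\varphi$ is the golden ratio. Any smaller base would give an exponential improvement over exhaustive search for Boolean formula satisfiability.
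\end{abstract}

\section{Introduction}

A planner that must reserve its opening moves before it learns its objective faces two costs: the number of reserved actions, and the return it forgoes once the objective is known. \citet{yang} formalized this choice on layered graphs with linear rewards and proved that verifying a lossless menu is coNP-complete, while synthesizing one within a budget is $\Sigma_2^P$-complete. That theorem covers additive tolerances below one and requires the budget to be met exactly. An operator planning over a thousand steps would usually accept a few percent of lost return, or a somewhat larger menu, in exchange for an efficient algorithm. The hard synthesis instances of \citet{yang} do not exclude such a compromise, since a single action solves them at tolerance two. We ask how much size and return must be conceded before the problem becomes easier.

The closest earlier results relax one of the two criteria. For size, \citet{umans} used dispersers to prove $\Sigma_2^P$-hardness of approximation for succinctly described covering problems, and \citet{tuz} obtained near-linear factors. Their instances can be combined with the Boolean gadget of \citet{yang}, but they guarantee only that some outcome is missed. A large loss requires an outcome that is far from the convex hull of everything retained. For distance, hardness is known for polytope containment \citep{freund}, Hausdorff distance \citep{koenig}, and approximate containment of zonotopes and related bodies \citep{kulmburg}; these problems involve no choice of a subfamily. \citet{song} prove NP-hardness for a different kind of action menu, in which every permitted choice must be near-optimal under model uncertainty.

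In this paper, we show that hardness survives when both criteria are relaxed together. On a unit-increment graph with horizon $H$ and first actions $A$, keeping all of $A$ loses nothing, and keeping an arbitrary single action loses at most $2H$. When the feature dimension is part of the input, we prove that verification is coNP-hard even with a gap between loss $0$ and loss $(2-\delta)H$ (Theorem~1). For synthesis, we prove that it is $\Sigma_2^P$-hard to tell whether $|A|^\delta$ actions suffice for zero loss or every menu of $|A|^{1-\delta}$ actions has large loss. The large loss is $H/(\log H)^\delta$ under polynomial-time reductions (Theorem~2) and $(2-\delta)H$ under quasi-polynomial-time reductions (Theorem~3). Theorems~1 and~2 contain the hardness statements of \citet[Theorem~2]{yang}. In our reductions, each first action is a family of automata reading an error-correcting encoding of a Boolean assignment. Feature totals do not record the order of reading, so each automaton can use the order in which its own bits are robustly decodable. Table~\ref{tab:gaps} compares the results.

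We also revisit the algorithm of \citet[Theorem~4]{yang}, which is parameterized by the number $v$ of vertices of the feature polytope and whose facet search has exponential base $2$. Standard polyhedral tools lower the base of that search to the golden ratio. We then show that a smaller base for verification or synthesis would yield a $(2-\eta)^n$-time algorithm, for some $\eta>0$, for satisfiability of polynomial-size Boolean formulas on $n$ variables (Theorem~4).

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lllll@{}}
\toprule
Problem & Result & Yes-instances & No-instances & Reduction time \\
\midrule
Verification & \citet{yang} & loss $0$ & loss $\ge 1$ & polynomial \\
(coNP-hard) & Theorem 1 & loss $0$ & loss $\ge (2-\delta)H$ & polynomial \\
\midrule
Synthesis & \citet{yang} & size $k$, loss $0$ & size $k$ forces loss $\ge 1$ & polynomial \\
($\Sigma_2^P$-hard) & Theorem 2 & size $|A|^\delta$, loss $0$ & size $|A|^{1-\delta}$ forces loss $\ge H/(\log H)^\delta$ & polynomial \\
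 & Theorem 3 & size $|A|^\delta$, loss $0$ & size $|A|^{1-\delta}$ forces loss $\ge (2-\delta)H$ & quasi-polynomial \\
\bottomrule
\end{tabular}
\caption{Hard gaps on unit-increment graphs of unbounded dimension.}
\label{tab:gaps}
\end{table}

\section{Problem Formulation and Automata Gadgets}

\subsection{Layered Graphs, Menus, and Loss}

We use the model of \citet{yang}. A planning graph is an explicitly given directed multigraph with layers $0,\dots,H$ and a single root in layer $0$. Edges join consecutive layers, and only states in layer $H$ lack outgoing edges. Each edge has a feature vector in $\mathbb{Q}^d$. The graph has \emph{unit increments} if every feature vector is zero or a standard basis vector. The first actions $A$ are the edges leaving the root, and a \emph{menu} is a nonempty set $M\subseteq A$. Let $P_M$ be the convex hull of the feature totals of the root-to-terminal paths whose first edge lies in $M$. Values and loss are
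\[
V_M(w)=\max_{z\in P_M}w^\top z,\qquad L(M)=\max_{w\in[-1,1]^d}\bigl(V_A(w)-V_M(w)\bigr).
\tag{1}
\]
With unit increments, $|w^\top z|\le H$ for every path total $z$ and every $w\in[-1,1]^d$, so $0\le L(M)\le 2H$. We write $N$ for the input length, $U$ for the vertex set of $P_A$, and $v=|U|$. Logarithms have base two.

\medskip
\noindent\textbf{Definition 1.} A menu is \emph{exact} if $L(M)=0$. Given a tolerance $\varepsilon\ge0$, \textbf{verification} asks whether a specified menu has loss at most $\varepsilon$, and \textbf{synthesis} asks whether some menu of size at most $k$ does. Distinguishing alternative (Y) from alternative (N) is \emph{hard} for a complexity class if every language in the class has a deterministic many-one reduction that sends members to (Y) and nonmembers to (N). \emph{Quasi-polynomial} time means time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

\medskip
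For every rational tolerance, verification is in coNP and synthesis is in $\Sigma_2^P$ \citep[Theorem~2]{yang}. Throughout, $\delta\in(0,1/2)$ is a fixed rational number, and implied constants may depend on it.

\medskip
\noindent\textbf{Example 1 (Unencoded assignments).} In the synthesis reduction of \citet{yang}, the outcomes are Boolean assignments and unit tag vectors. One of the actions generates a tag together with all assignments satisfying $x_1=0$. Every assignment is within $\ell_1$ distance $1$ of an outcome of that action, and every tag is within distance $2$. That action alone therefore has loss at most $2$, whatever the formula. Repeating every increment multiplies loss and horizon by the same factor, so their ratio remains inversely proportional to the number of variables.

\subsection{Readers as First Actions}

Let $\Omega$ be a finite set of positions and $\Lambda$ a finite alphabet. A \emph{word} is a map $y:\Omega\to\Lambda$. A \emph{reader} of length $T$ consists of a schedule $p_1,\dots,p_T\in\Omega$ and a layered deterministic automaton that accepts or rejects each \emph{transcript} in $\Lambda^T$. The transcript of a word $y$ is $(y(p_1),\dots,y(p_T))$, and the reader accepts $y$ if it accepts this transcript. A general transcript may give different symbols on different visits to one position.

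\medskip
\noindent\textbf{Lemma 1 (Readers as continuations).} Suppose each $a\in A$ has a family of readers, at least one of which accepts some transcript. Suppose also that all schedules, over all actions, are orderings of the same multiset of $T$ positions. In time polynomial in the total size of the readers, one can construct a unit-increment graph with first actions $A$ and horizon $T+1$ such that the following hold for every menu $M$.
\begin{enumerate}
\item If every word is accepted by a reader of some action in $M$, then $M$ is exact.
\item Let $y^*$ be a word accepted by some reader of some action in $A$. Suppose that, for each reader of each action in $M$, every accepted transcript differs in at least $\kappa$ places from the transcript of $y^*$ under that reader's schedule. Then $L(M)\ge 2\kappa$. Moreover, some weight $w\in\{0,1\}^d$ has $V_A(w)=T$ and $V_M(w)\le T-\kappa$.
\end{enumerate}

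\noindent\emph{Proof.} Use one feature coordinate for each pair $(p,\lambda)\in\Omega\times\Lambda$. A transition that reads $\lambda$ at position $p$ becomes an edge with feature $e_{(p,\lambda)}$. Delete all states and transitions that lie on no accepting computation. For each $a$, merge the surviving start states of its readers and join the root to the merged state by a zero-feature edge. The paths beginning with $a$ now correspond to the accepted transcripts of its readers.

For the first claim, fix $w$, and let $\mu_p$ be the multiplicity of $p$ in the common multiset. Every path has return at most $\sum_p\mu_p\max_\lambda w_{(p,\lambda)}$. Choose a word $y$ such that $y(p)$ maximizes $w_{(p,\cdot)}$ for each $p$. A reader of an action in $M$ accepts $y$, and the corresponding path attains the bound. Thus $V_M(w)=V_A(w)$.

For the second claim, give weight $1$ to the coordinates $(p,y^*(p))$ and weight $-1$ to all others. A path whose transcript differs from that of $y^*$ in $j$ places has return $T-2j$. Hence $V_A(w)=T$ and $V_M(w)\le T-2\kappa$. Replacing each weight $-1$ by $0$ gives the last assertion. $\square$

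\section{Complexity of Verification and Synthesis at Large Tolerance}

\subsection{Verification via Label Cover}

A Label Cover instance is a bipartite graph with a map $\pi_e:\Lambda\to\Lambda$ on each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. We use the following consequence of the PCP and parallel repetition theorems \citep{almss,raz,feige}. For every $\eta>0$ there is an alphabet $\Lambda$ for which it is NP-hard, on graphs whose right vertices have equal degree, to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges. Comparing many edges at one right vertex, as we do below, follows the multi-prover system of \citet{feige}.

\medskip
\noindent\textbf{Theorem 1 (Optimal gap for verification).} Given a unit-increment graph with two first actions and a menu $M$, it is coNP-hard under polynomial-time reductions to distinguish (Y) $L(M)=0$ from (N) $L(M)\ge(2-\delta)H$. In particular, verification with tolerance $cH$ is coNP-complete for every fixed rational $c\in[0,2)$.

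\medskip
\noindent\emph{Proof.} Set $\gamma=\delta/4$, $r=\lceil2/\gamma\rceil$, and $\eta=1/r^2$. Let $\Omega$ be the left side of a Label Cover instance. The schedule has one block for each right vertex and each ordered $r$-tuple $(e_1,\dots,e_r)$ of edges at that vertex, with repetition allowed. The block visits the left endpoints of $e_1,\dots,e_r$. The total length $T\ge r$ is polynomial.

If the symbols read in a block are $\lambda_1,\dots,\lambda_r$, its \emph{score} is the largest multiplicity among $\pi_{e_1}(\lambda_1),\dots,\pi_{e_r}(\lambda_r)$. Action $a_1$ has one reader, which accepts when the sum of the scores is at most $\gamma T$. This reader stores only the current block and the running sum, so it has polynomial size. Action $a_2$ has a reader with the same schedule that accepts everything. Let $M=\{a_1\}$.

Suppose no labeling satisfies more than an $\eta$ fraction of the edges, and fix a word $y$. For an edge $e$ with left endpoint $p$, write $\pi_e(y)$ for $\pi_e(y(p))$. Two independent uniform edges $e,e'$ at a uniform right vertex satisfy $\pi_e(y)=\pi_{e'}(y)$ with probability at most $\eta$. Indeed, this probability is the expected fraction of satisfied edges when every right vertex is labeled by $\pi_{e'}(y)$ for a random incident edge $e'$. A score is at most one plus the number of equal pairs in its block, so the average score is at most $1+\binom r2\eta\le2$. The total is at most $2T/r\le\gamma T$. Thus $a_1$ accepts every word, and $M$ is exact by Lemma~1.

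Suppose instead that $y^*$ is the left part of a labeling satisfying all edges. A block that agrees with the transcript of $y^*$ in $j$ places has score at least $j$. Every transcript accepted by $a_1$ therefore differs from that of $y^*$ in at least $(1-\gamma)T$ places. Lemma~1 and $T\ge4/\delta$ give
\[
L(M)\ge(2-\delta/2)T\ge(2-\delta)(T+1)=(2-\delta)H.
\tag{2}
\]

Lemma~1 does not apply if $a_1$ accepts no transcript. This is detectable by reachability and cannot occur in the first case. If it occurs, output the one-step graph whose two actions emit different basis vectors, with a singleton menu. Its loss is $2=2H$. $\square$

\subsection{Covering Variables by Satisfying Assignments}

For synthesis we cannot supply an action that accepts everything, since it would form an exact menu by itself. We start instead from a covering problem. Given a CNF formula $\Phi$, call a set $M$ of its variables \emph{$\ell$-coverable} if there are at most $\ell$ satisfying assignments such that each variable in $M$ is true in at least one of them. The next lemma follows the strategy of \citet{umans}, in which any moderately large set of variables determines a short list of candidate witnesses. The code and its decoding argument are those of \citet{pv} and \citet{guv}. We give the proof because we need the conclusion for $\ell>1$.

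\medskip
\noindent\textbf{Lemma 2 (A gap in cardinality).} Fix $\ell\ge1$. A sentence $\exists\xi\,\forall\xi'\,\psi(\xi,\xi')$, with $\psi$ a Boolean formula, can be transformed in polynomial time into a 3-CNF formula $\Phi$ and a subset $B$ of its variables, with $|B|$ larger than any prescribed constant, such that:
\begin{enumerate}
\item If the sentence is true, some nonempty $M\subseteq B$ with $|M|\le|B|^\delta$ is not $\ell$-coverable.
\item If the sentence is false, then for every $M\subseteq B$ with $|M|\le|B|^{1-\delta}$ there is a satisfying assignment $x$ of $\Phi$ with $\{b\in B:x_b=1\}=M$.
\end{enumerate}

\noindent\emph{Proof.} Let $\xi$ have $\nu$ bits, where $\nu$ is made sufficiently large by adding dummy variables. Fix an integer $s$ with $2/(s+1)\le\delta$. Put $g=\nu^s$, choose a prime $Q$ with $\ell sg\nu<Q\le2\ell sg\nu$, and let $B=\mathbb{F}_Q^{s+1}$. Then $|B|=\Theta(\nu^{(s+1)^2})$ and $(s+1)^2(1-\delta)\le s^2-1$. For large $\nu$ it follows that
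\[
Q\le|B|^\delta,\qquad |B|^{1-\delta}<g^s.
\tag{3}
\]
Construct an irreducible $E\in\mathbb{F}_Q[X]$ of degree $\nu$, which takes deterministic time polynomial in $Q$ and $\nu$ \citep{shoup}. For $\xi\in\{0,1\}^\nu$, let $f_\xi=\sum_{i=1}^{\nu}\xi_iX^{i-1}$ and $f_{\xi,j}=f_\xi^{\,g^j}\bmod E$. Define the $Q$-element set
\[
\Gamma(\xi)=\bigl\{(\alpha,f_{\xi,0}(\alpha),\dots,f_{\xi,s-1}(\alpha)):\alpha\in\mathbb{F}_Q\bigr\}\subseteq B.
\]
For $Y\subseteq B$ with $|Y|<g^s$, let $\operatorname{List}(Y)=\{\xi:|\Gamma(\xi)\cap Y|\ge Q/\ell\}$.

This list is computable in polynomial time. Since $|Y|<g^s$, linear algebra gives a nonzero polynomial $R$ in $s$ variables, of degree below $g$ in each, that vanishes on the last $s$ coordinates of every point of $Y$. If $\xi\in\operatorname{List}(Y)$, the univariate polynomial $R(f_{\xi,0},\dots,f_{\xi,s-1})$ has degree below $sg\nu<Q/\ell$ and at least $Q/\ell$ roots, so it is zero. Reducing modulo $E$ shows that $f_\xi$ is a root, in the field $\mathbb{F}_Q[X]/(E)$, of $R^*(Z)=R(Z,Z^g,\dots,Z^{g^{s-1}})$. Distinct monomials of $R$ give distinct powers of $Z$, so $R^*$ is nonzero and has degree below $g^s$. Its roots can be found in deterministic time polynomial in $Q$, $\nu$, and $g^s$ \citep{berlekamp}. Checking each root yields the list.

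Call $Y$ \emph{admissible} if $|Y|<g^s$ and every $\xi\in\operatorname{List}(Y)$ has some $\xi'$ with $\psi(\xi,\xi')=0$. This is an NP predicate of the indicator vector of $Y$. The Cook--Levin construction gives a 3-CNF formula $\Phi$, on the variables $B$ and auxiliary variables, whose satisfying assignments restrict on $B$ to exactly the indicator vectors of admissible sets.

If the sentence is false, every set of size below $g^s$ is admissible, and (3) gives the second claim. If $\xi^*$ witnesses the sentence, take $M=\Gamma(\xi^*)$. Were $M$ covered by $\ell$ admissible sets, one of them would contain at least $Q/\ell$ points of $M$. Its list would contain $\xi^*$, contradicting admissibility. $\square$

\subsection{Directional Encoding and Polynomial-Time Hardness}

Identify the variables of $\Phi$ with $[n]=\{1,\dots,n\}$. We encode assignments so that each bit is determined separately by every line in a partition of the positions. The encoding is a homogenized form of the low-degree extension of \citet{bfls}.

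Take integers $h\ge2$ and $m\ge1$ with $h^m\ge n$, a prime $q$, and an integer $\Delta$ with $m(h-1)\le\Delta<q$. Let $\Lambda=\mathbb{F}_q$, $\Omega=\mathbb{F}_q^{m+1}$, and $D=|\Omega|$. Choose distinct points $\omega_1,\dots,\omega_n\in\{0,\dots,h-1\}^m$ and put $\theta_i=(1,\omega_i)\in\Omega$. The \emph{$i$-lines} $\{p+\tau\theta_i:\tau\in\mathbb{F}_q\}$ partition $\Omega$ into $D/q$ parts. Fix a base point $p$ on each. The restriction of a word to an $i$-line is then a unique polynomial in $\tau$ of degree below $q$. It has \emph{type} $\beta\in\{0,1\}$ if its degree is at most $\Delta$ and its coefficient of $\tau^\Delta$ is $\beta$.

\medskip
\noindent\textbf{Lemma 3 (One direction per bit).} For each $x\in\{0,1\}^n$ there is a word $c_x$ that has type $x_i$ on every $i$-line, for every $i\in[n]$.

\medskip
\noindent\emph{Proof.} Interpolation on the grid gives a polynomial in $m$ variables, of degree below $h$ in each, that takes value $x_i$ at $\omega_i$. Multiply each monomial by a power of a new variable $X_0$ to make its total degree $\Delta$. The resulting form $c_x$ satisfies $c_x(\theta_i)=x_i$. By homogeneity, $c_x(p+\tau\theta_i)$ has degree at most $\Delta$ in $\tau$, and its coefficient of $\tau^\Delta$ is $c_x(\theta_i)$. $\square$

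\medskip
For a polynomial-time reduction we choose
\[
h=\bigl\lceil(\log n)^{\delta/2}\bigr\rceil,\qquad m=\Bigl\lceil\frac{\log n}{\log h}\Bigr\rceil,\qquad 2mh<q\le4mh,\qquad\Delta=q-1-2m.
\tag{4}
\]
For large $n$ these parameters meet the conditions above. We have $m=O(\log n/\log\log n)$ and $\log q=O(\log\log n)$, so $q^{O(m)}$ is polynomial in $n$. Storing a whole line would require $q^q$ states, which is superpolynomial. The decoder therefore stores only a Reed--Solomon syndrome and one further coefficient. \citet{gupta} also use locally decodable codes for noisy computation in small space, with a randomized decoder. Ours must be deterministic, because the planner sees the entire graph.

\medskip
\noindent\textbf{Lemma 4 (Robust decoding in one pass).} With parameters (4), for each $i\in[n]$ one can construct in polynomial time a layered automaton that reads every position once and outputs a bit $\operatorname{Dec}_i(y)$. For all $x\in\{0,1\}^n$ and all words $y$, if $\operatorname{Dec}_i(y)\ne x_i$ then $y$ differs from $c_x$ in more than $D/(8h)$ positions.

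\medskip
\noindent\emph{Proof.} For a function $u$ on an $i$-line, let $\operatorname{sk}(u)\in\mathbb{F}_q^{2m+1}$ list the coefficients of $\tau^\Delta,\dots,\tau^{q-1}$ in its interpolating polynomial. This map is linear, so its value can be accumulated one symbol at a time. The line votes $1$ if
\[
\operatorname{sk}(u)=(1,0,\dots,0)+\operatorname{sk}(u')\quad\text{for some $u'$ with at most $m$ nonzero values},
\tag{5}
\]
and votes $0$ otherwise. The vectors satisfying (5) can be tabulated in time $q^{O(m)}$. The automaton reads the $i$-lines one after another and outputs the majority of the $q^m$ votes, an odd number. It has at most $q^{2m+1}(q^m+1)$ states per layer.

Suppose $y-c_x$ restricts on an $i$-line to a function $u''$ with at most $m$ nonzero values. The restriction $u$ of $y$ then has $\operatorname{sk}(u)=(x_i,0,\dots,0)+\operatorname{sk}(u'')$. If $x_i=1$, the line votes $1$. If $x_i=0$ and (5) held, then $u''-u'$ would be a polynomial of degree exactly $\Delta$ with at least $q-2m=\Delta+1$ roots, which is impossible. So the line votes $x_i$ in both cases. A wrong majority thus requires more than $m$ errors on each of more than $D/(2q)$ lines, and $mD/(2q)\ge D/(8h)$. $\square$

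\medskip
\noindent\textbf{Theorem 2 (Synthesis under polynomial-time reductions).} On unit-increment graphs, it is $\Sigma_2^P$-hard under polynomial-time reductions to distinguish between:
\begin{itemize}
\item[(Y)] some menu of size at most $|A|^\delta$ is exact;
\item[(N)] every menu of size at most $|A|^{1-\delta}$ has loss at least $H/(\log H)^\delta$.
\end{itemize}

\noindent\emph{Proof.} Deciding the sentences in Lemma~2 is $\Sigma_2^P$-complete \citep{stockmeyer}. Apply that lemma with $\ell=1$, set $A=B$, and use parameters (4). Action $b$ has one reader for each clause of $\Phi\wedge x_b$, where literals are repeated so that every clause has exactly three. The reader makes three passes over $\Omega$. In pass $j$ it runs the decoder for the variable of the $j$-th literal, and it accepts if all three literals are decoded as false. Every schedule visits each position three times. The reader for the clause $x_b$ accepts $c_x$ whenever $x_b=0$. Lemma~1 therefore gives, in polynomial time, a graph with $H=3D+1$.

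Suppose the sentence is true, and take $M$ from Lemma~2. For any word $y$, the assignment $(\operatorname{Dec}_i(y))_{i\in[n]}$ either falsifies $\Phi$ or sets some variable of $M$ to zero, because $M$ is not $1$-coverable. In either case a reader of an action in $M$ accepts $y$. Hence $M$ is exact.

Suppose the sentence is false, and let $|M|\le|A|^{1-\delta}$. Choose a satisfying assignment $x$ whose true variables in $B$ are exactly $M$. Since $M\ne B$, some action accepts $c_x$. Every clause tested by an action in $M$ has a literal that is true under $x$. In a transcript accepted by the corresponding reader, the pass for that literal outputs the wrong bit. A single pass visits each position once, so its symbols form a word, and Lemma~4 shows that this word differs from $c_x$ in more than $D/(8h)$ places. By Lemma~1,
\[
L(M)\ge\frac{D}{4h}\ge\frac{H}{16h}\ge\frac{H}{(\log H)^\delta},
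\]
where the last step uses $H\ge n$ and $16h\le(\log n)^\delta$ for large $n$. $\square$

\subsection{Local Lists and the Optimal Loss}

To force loss close to $2H$, a reader must reject every transcript that has even slight agreement with the relevant codeword. One word can agree slightly with several codewords, so decoding produces lists of partial assignments. We need to assemble these lists into global assignments. The Combinatorial Gap Theorem of \citet{barto} extracts one solution from short, weakly consistent lists. The next lemma is in the same spirit. It assumes closure under restriction and obtains a bounded number of solutions that together cover a prescribed set.

\medskip
\noindent\textbf{Lemma 5 (From local lists to a cover).} For every $\ell\ge1$ there is an integer $t=t(\ell)$ with the following property. Let $\Phi$ be a 3-CNF formula on $[n]$ and let $M\subseteq[n]$. For each $S\subseteq[n]$, let $\mathcal{L}_S\subseteq\{0,1\}^S$ have at most $\ell$ members, each satisfying all clauses whose variables lie in $S$. Suppose that:
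\begin{enumerate}
\item for $S'\subseteq S$, every member of $\mathcal{L}_S$ restricts to a member of $\mathcal{L}_{S'}$;
\item for every $b\in M$ and every $S\ni b$ with $|S|\le t$, some $\sigma\in\mathcal{L}_S$ has $\sigma_b=1$.
\end{enumerate}
Then $M$ is $\ell$-coverable.

\medskip
\noindent\emph{Proof.} Let $\mathcal{L}_S^r$ consist of those $\sigma\in\mathcal{L}_S$ that extend to a member of $\mathcal{L}_{S\cup R}$ for every $R\subseteq[n]$ with $|R|\le r$. Decreasing $r$ can only enlarge this set. For fixed $r$, these sets are closed under restriction, by the first hypothesis.

For each $\sigma\in\mathcal{L}_S\setminus\mathcal{L}_S^r$, choose a set $R$ of size at most $r$ to which it does not extend, and let $K(S,r)$ be the union of the chosen sets. Then $|K(S,r)|\le\ell r$, and the first hypothesis gives
\[
\sigma'\in\mathcal{L}_{S\cup K(S,r)}\quad\Longrightarrow\quad\sigma'|_S\in\mathcal{L}_S^r.
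\tag{6}
\]

Put $r_{\ell+1}=0$ and $r_j=3+\ell r_{j+1}$ for $j=\ell,\dots,0$, and let $t=3\ell+r_0$. The $\ell+2$ numbers
\[
n_j=\max_{|S|\le3j}\bigl|\mathcal{L}_S^{r_j}\bigr|\qquad(0\le j\le\ell+1)
\]
are nondecreasing and lie in $\{0,\dots,\ell\}$. Hence $n_j=n_{j+1}$ for some $j\le\ell$. Fix this $j$ and a set $S$ attaining $n_j$, and write $r=r_{j+1}$.

Let $|R|\le3$. The set $R\cup K(S\cup R,r)$ has size at most $r_j$, so every $\sigma\in\mathcal{L}_S^{r_j}$ extends to it. By (6), $\sigma$ has an extension in $\mathcal{L}^r_{S\cup R}$. Distinct $\sigma$ have distinct extensions, whereas $|\mathcal{L}^r_{S\cup R}|\le n_{j+1}=|\mathcal{L}_S^{r_j}|$. Consequently each $\sigma\in\mathcal{L}_S^{r_j}$ has a unique extension $\sigma^R\in\mathcal{L}^r_{S\cup R}$, and these extensions exhaust $\mathcal{L}^r_{S\cup R}$.

For each of the at most $\ell$ members $\sigma$ of $\mathcal{L}_S^{r_j}$, define $x^\sigma\in\{0,1\}^n$ by $x^\sigma_i=\sigma^{\{i\}}_i$. If $i\in R$, closure under restriction and uniqueness show that $\sigma^R$ restricts to $\sigma^{\{i\}}$. Thus $x^\sigma$ agrees with $\sigma^R$ on $R$. Taking $R$ to be the variable set of each clause in turn shows that $x^\sigma$ satisfies $\Phi$.

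Finally, let $b\in M$. The set $S\cup\{b\}\cup K(S\cup\{b\},r)$ has size at most $t$, so its list has a member in which $b$ is true. By (6), this member restricts to an element of $\mathcal{L}^r_{S\cup\{b\}}$, which equals $\sigma^{\{b\}}$ for some $\sigma\in\mathcal{L}_S^{r_j}$. Then $x^\sigma_b=1$. $\square$

\medskip
\noindent\textbf{Theorem 3 (Optimal gaps for synthesis).} On unit-increment graphs, it is $\Sigma_2^P$-hard under quasi-polynomial-time reductions to distinguish between:
\begin{itemize}
\item[(Y)] some menu of size at most $|A|^\delta$ is exact;
\item[(N)] every menu of size at most $|A|^{1-\delta}$ has loss at least $(2-\delta)H$.
\end{itemize}

\noindent\emph{Proof.} Set $\gamma=\delta/4$ and $\ell=\lceil2/\gamma\rceil$. Take $t=t(\ell)$ from Lemma~5 and $(\Phi,B)$ from Lemma~2, and let $A=B$. Use the encoding of Lemma~3 with
\[
h=2,\qquad m=\Delta=\lceil\log n\rceil,\qquad\ell^2m<q\le2\ell^2m.
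\]

\emph{The lists.} A word \emph{conforms} to $\sigma\in\{0,1\}^S$ if, for every $i\in S$, it has type $\sigma_i$ on every $i$-line. In particular, $c_x$ conforms to $x|_S$. For a word $y$, let $\mathcal{L}_S(y)$ consist of those $\sigma\in\{0,1\}^S$ that satisfy all clauses within $S$ and for which some word conforming to $\sigma$ agrees with $y$ in at least $\gamma D$ positions. These lists are closed under restriction.

Suppose two words conform to assignments that differ at $i$. On every $i$-line their difference is a polynomial of degree exactly $m$, so they agree in at most $mD/q<D/\ell^2$ positions. If $\mathcal{L}_S(y)$ had $\ell$ distinct members, we would obtain $\ell$ subsets of $\Omega$ of size at least $\gamma D$ with pairwise intersections below $D/\ell^2$. Their union would have size at least $\ell\gamma D-\binom\ell2D/\ell^2>D$. Hence $|\mathcal{L}_S(y)|<\ell$.

\emph{The readers.} Action $b$ has one reader for every $S\subseteq[n]$ with $b\in S$ and $|S|\le t$. It visits each position once and accepts $y$ exactly when no $\sigma\in\mathcal{L}_S(y)$ has $\sigma_b=1$.

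To implement this reader, partition $\Omega$ into the cosets of $\operatorname{span}\{\theta_i:i\in S\}$. Each coset has at most $q^t$ points, and each $i$-line with $i\in S$ lies in one coset. Conformity to $\sigma$ is therefore a separate condition on each coset, and each of these conditions is satisfiable by Lemma~3. It follows that the maximum agreement of $y$ with a word conforming to $\sigma$ is the sum of the corresponding maxima on the cosets. The reader visits the cosets in turn, storing the symbols of the current coset and one running sum for each $\sigma\in\{0,1\}^S$. The final sums determine $\mathcal{L}_S(y)$.

This uses at most $q^{q^t}(D+1)^{2^t}$ states per layer. Each transition can be computed by exhaustive search over the at most $q^{q^t}$ functions on a coset. Since $t$ is constant, $q=O(\log n)$, $D=q^{m+1}$, and there are $n^{O(1)}$ readers, the construction takes quasi-polynomial time. If $x_b=0$, the reader of $b$ with $S=\{b\}$ accepts $c_x$, because $D/\ell^2<\gamma D$. Lemma~1 thus applies and gives a graph with $H=D+1$.

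\emph{True sentences.} Take $M$ from Lemma~2. If some word $y$ were rejected by all readers of all actions in $M$, the lists $\mathcal{L}_S(y)$ would satisfy the hypotheses of Lemma~5, and $M$ would be $\ell$-coverable. So every word is accepted, and $M$ is exact.

\emph{False sentences.} Let $|M|\le|A|^{1-\delta}$, and choose a satisfying assignment $x$ whose true variables in $B$ are exactly $M$. Any action outside $M$ accepts $c_x$, and such an action exists. If a word $y$ agrees with $c_x$ in at least $\gamma D$ positions, then $x|_S\in\mathcal{L}_S(y)$ for every $S$, so all readers of actions in $M$ reject $y$. Since no schedule repeats a position, every transcript is the transcript of a word. Lemma~1 with $\kappa=(1-\gamma)D$ and the calculation in (2), with $T=D\ge4/\delta$, give $L(M)\ge(2-\delta)H$. $\square$

\medskip
Neither bound in Theorem~3 can be enlarged to its limit: the menu $A$ is always exact, and every menu meets tolerance $2H$. The proofs of Theorems~2 and~3 do not use the PCP theorem.

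\medskip
\noindent\textbf{Corollary 1 (Bicriteria approximation).} Let $k^*$ be the minimum size of an exact menu. Consider a deterministic algorithm with an NP oracle that, on every unit-increment graph with $H\ge2$, returns a menu of size at most $|A|^{1-\delta}k^*$.
\begin{enumerate}
\item If it runs in polynomial time and its menus have loss at most $H/(\log H)^\delta$, then $\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$.
\item If it runs in quasi-polynomial time and its menus have loss at most $(2-\delta)H$, then every language in $\Sigma_2^P$ is decidable in quasi-polynomial time with an NP oracle.
\end{enumerate}

\noindent\emph{Proof.} Apply Theorem~2 or Theorem~3, respectively, with $\delta/2$ in place of $\delta$. In case (Y) the returned menu has size at most $|A|^{1-\delta/2}$. In case (N) the loss guarantee forces a larger size. Counting the returned actions decides the instance. $\square$

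\section{The Exponential Base of Output-Sensitive Algorithms}

\subsection{A Golden-Ratio Bound and a Matching Reduction}

We now parameterize by $v=|U|$ and let $\varphi=(1+\sqrt5)/2$. We use four facts from \citet[Theorem~1, Proposition~1, Lemma~1, and the proof of Theorem~4]{yang}, all valid for rational features.
\begin{itemize}
\item[(a)] A vertex of $P_A$ maximizing a given rational objective can be found in polynomial time. So can affinely independent vertices spanning the affine hull of $P_A$.
\item[(b)] Given $U$, the sets $C_a=U\cap P_{\{a\}}$ can be found in $\operatorname{poly}(v,N)$ time.
\item[(c)] A menu $M$ is exact if and only if $\bigcup_{a\in M}C_a=U$.
\item[(d)] $L(M)$ is the largest $\ell_1$ distance from a point of $U$ to $P_M$, and each such distance is computable in polynomial time.
\end{itemize}
We also use the Upper Bound Theorem \citep{mcmullen}: an $r$-dimensional polytope with $b$ facets has at most
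\[
\binom{b-\lceil r/2\rceil}{\lfloor r/2\rfloor}+\binom{b-\lfloor r/2\rfloor-1}{\lceil r/2\rceil-1}
\tag{7}
\]
vertices, with equality for the polars of cyclic polytopes. The sum $\sum_j\binom{b-j}{j}$ is a Fibonacci number between $\varphi^{b-1}$ and $\varphi^b$, so (7) is at most $2\varphi^b$. The first part of the next theorem combines this bound with the familiar reconstruction of a polytope from an optimization oracle \citep[see][]{emiris}. The second part shows what improving it would entail.

\medskip
\noindent\textbf{Theorem 4 (The golden-ratio base).}
\begin{enumerate}
\item For rational features, $U$ and all sets $C_a$ can be computed in $\varphi^v\operatorname{poly}(v,N)$ time. Verification, and synthesis with any fixed budget, take the same time at every rational tolerance.
\item Suppose that exact verification, or exact synthesis with budget one, is solvable in $c^v\operatorname{poly}(N)$ time for some $c\in(1,\varphi)$ on unit-increment graphs with two first actions. Then, for some $\eta>0$, satisfiability of a formula $F$ over $\{\wedge,\vee,\neg\}$ with $n$ variables is decidable in $(2-\eta)^n\operatorname{poly}(|F|)$ time.
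\end{enumerate}

\noindent\emph{Proof.} \emph{Part 1.} Start with the set $U'$ of affinely independent vertices given by (a). If it is a singleton, it equals $U$. Otherwise, choose coordinates on the affine hull with the origin at the barycenter of this initial set. The polar $\{w:u^\top w\le1\text{ for }u\in U'\}$ is then a polytope. A lexicographic perturbation of its right-hand sides gives a simple polytope with at most $v$ facets, and so with at most $2\varphi^v$ vertices. Pivoting enumerates their bases in polynomial time per basis, and these include a basis for every vertex of the unperturbed polar \citep{avis}.

For each vertex $w$ of the polar, use (a) to maximize $w^\top z$ over $P_A$. If some maximum exceeds $1$, add the maximizing vertex to $U'$ and begin a new round. If none does, then $P_A=\operatorname{conv}(U')$ and $U'=U$. There are at most $v$ rounds. All objectives solve linear systems with polynomial-size data and so have polynomial bit length. Facts (b) and (d), with enumeration of the menus within a fixed budget, give the remaining claims.

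\emph{Part 2: Encoding assignments.} For a large constant $b$, choose $j$ maximizing $\binom{b-j}{j}$. Then $1\le j<b/2$. By (7), a cyclic polytope $C\subset\mathbb{R}^{2j}$ with $b$ rational vertices has at least $\varphi^{b-1}/b$ facets. Put $s=\lfloor\log(\varphi^{b-1}/b)\rfloor$. Since $b/s\to1/\log\varphi$, we can fix $b$ so that $c^{b/s}<2$.

Translate $C$ rationally so that the origin is interior, and fix a surjection from the vertices of its polar $C^\circ$ onto $\{0,1\}^s$. Split the variables of $F$ into $g=\lceil n/s\rceil$ blocks of size $s$, adding dummy variables if needed. Let $K$ be the convex hull of $g$ copies of $C$ placed in complementary coordinate subspaces. Then $K$ has $gb$ vertices and $K^\circ=(C^\circ)^g$. Each vertex $w=(w_1,\dots,w_g)$ of $K^\circ$ encodes an assignment, and every assignment is encoded.

\emph{Encoding the formula.} For each vertex $u$ of $C^\circ$, fix a rational affine function $\lambda_u$ that is $0$ at $u$ and at most $-1$ at all other vertices. Push the negations of $F$ to its leaves, and build a series-parallel graph as follows. A literal on block $i$ becomes a bundle of parallel edges, one for each vertex $u$ whose assignment satisfies the literal. The feature $(z,\zeta)$ of this edge is defined by the identity $w^\top z+\zeta=\lambda_u(w_i)$. Conjunction is series composition and disjunction is parallel composition. Append one final edge with feature $(0,1)$.

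Let $R$ be the convex hull of the path totals, and let $G(w)=\max_{(z,\zeta)\in R}(w^\top z+\zeta)$. Fix a vertex $w$ of $K^\circ$. By induction, the graph of a subformula has optimal return $0$ under the weight $(w,1)$ if the subformula is true, and at most $-1$ if it is false. So $G(w)=1$ if the encoded assignment satisfies $F$, and $G(w)\le0$ otherwise. Since $G$ is convex, $F$ is unsatisfiable exactly when $G\le0$ throughout $K^\circ$. By polarity, this says that every $(z,\zeta)\in R$ has $\zeta\le0$ and $z\in(-\zeta)K$.

Choose an integer $\beta=O(|F|)$ exceeding $|\zeta|$ on $R$, and form the pyramid
\[
K'=\operatorname{conv}\bigl(\{0\}\cup\beta(K\times\{-1\})\bigr)=\{(z,\zeta):-\beta\le\zeta\le0,\ z\in(-\zeta)K\}.
\]
Then $F$ is unsatisfiable if and only if $R\subseteq K'$. In every case $K'\not\subseteq R$.

\emph{The menu instance.} Action $a_1$ leads to parallel edges emitting the $gb+1$ vertices of $K'$, and action $a_2$ leads to the graph of $F$. The menu $\{a_2\}$ is never exact, and $\{a_1\}$ is exact precisely when $F$ is unsatisfiable. Make the graph layered by inserting zero-feature edges. Clear the constant common denominator, and add one fixed vector to every edge so that all features become nonnegative integers of polynomial magnitude. Replace each edge by a chain of unit increments, padded to a common length. All totals undergo the same scaling and translation, so exactness and $v$ are unchanged.

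If $F$ is unsatisfiable, then $v=gb+1$, and the assumed algorithm answers yes within $c^{gb+1}\operatorname{poly}(|F|)$ steps. If $F$ is satisfiable, it never answers yes. Running it for that many steps therefore decides satisfiability in $(c^{b/s})^n\operatorname{poly}(|F|)$ time. $\square$

\subsection{Unrestricted Budgets and Set Cover}

Let $c_{\mathrm{SC}}\le2$ be the infimum of the constants $c>1$ for which Set Cover, with $u$ elements and sets of arbitrary size, is decidable in time $c^u$ times a polynomial in the input length. Define $c_{\mathrm{menu}}$ in the same way for exact synthesis with parameter $v$.

\medskip
\noindent\textbf{Corollary 2 (The base for exact synthesis).} We have $c_{\mathrm{SC}}\le c_{\mathrm{menu}}\le\max\{\varphi,c_{\mathrm{SC}}\}$. If formula satisfiability has no $(2-\eta)^n\operatorname{poly}(|F|)$-time algorithm for any $\eta>0$, then $c_{\mathrm{menu}}=\max\{\varphi,c_{\mathrm{SC}}\}$.

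\medskip
\noindent\emph{Proof.} The upper bound follows from the first part of Theorem~4 and fact (c). The reduction from Set Cover in \citet[Theorem~3]{yang} places the $u$ elements on a parabola, so it has $v=u$ and gives $c_{\mathrm{SC}}\le c_{\mathrm{menu}}$. Under the stated assumption, the second part of Theorem~4 gives $\varphi\le c_{\mathrm{menu}}$. $\square$

\section{Structural Extensions and Boundaries}

\subsection{Nonnegative Weights and Relative Return}

The large losses above do not depend on negative rewards. They also have a multiplicative form, which is unchanged when weights are normalized to the simplex.

\medskip
\noindent\textbf{Proposition 1 (Relative return).} In Theorems~1 and~3, alternative (N) may additionally require that each menu $M$ concerned has a nonnegative weight $w$ with $V_A(w)>0$ and $V_M(w)\le\delta V_A(w)$.

\medskip
\noindent\emph{Proof.} Both proofs apply Lemma~1 with $\kappa=(1-\delta/4)T$, so its last assertion supplies $w$. In the exceptional one-step instance of Theorem~1, put weight one on the coordinate emitted by the omitted action and zero on the other. $\square$

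\subsection{Scope of the Reductions}

All our lower bounds use unbounded feature dimension. For verification this is necessary unless $\mathrm{P}=\mathrm{NP}$, because unit-increment instances of fixed dimension can be verified in polynomial time \citep[Theorem~3]{yang}. The size gaps are measured in the number of first actions. This number is polynomially related to the input length in Theorem~2, but only quasi-polynomially related in Theorem~3.

Subexponential algorithms have recently been announced for CNF satisfiability of bounded width and for Set Cover with sets of bounded size \citep[see][]{koana,chen}. We accordingly assume neither the Exponential Time Hypothesis nor the Set Cover Conjecture. The second part of Theorem~4 is an unconditional reduction from formulas of unrestricted depth and size. It shows that $\varphi$ is optimal only under the assumption stated in Corollary~2.

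\section{Conclusion}

The intractability of first-action menus extends well beyond exact preservation. On unit-increment graphs of unbounded dimension, verification is coNP-complete at every tolerance $cH$ with $0\le c<2$. Under quasi-polynomial-time reductions, synthesis remains $\Sigma_2^P$-hard when the menu may contain $|A|^{1-\delta}$ actions and lose almost $2H$, although $|A|^\delta$ actions would lose nothing. Under polynomial-time reductions, we obtained this size gap with loss $H/(\log H)^\delta$. Whether a polynomial-time reduction can reach a constant fraction of $H$ for this gap remains open. A polynomial-time constructible version of Lemma~4 that tolerates a constant fraction of errors would suffice.

\end{document}
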